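\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{^{\sharp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{\bf Shape modulo two: identifying a bounded tail\\
through a measurement kernel of unknown edge index}
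\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A latent severity has density of order $s^\alpha$ at its endpoint and is seen
once, through an unknown kernel of bounded spread. The lower edge of the
observed law reveals $\alpha+\beta$, where $\beta$ is the edge index of the
kernel, and Qi (2026) identifies $\alpha$ by taking $\beta$ as known. We ask
what is identified when $\beta$ is unknown. For models that are smooth and
monotone in the severity, the answer is $\alpha$ modulo $2$. The information
sits inside the observed support, where the \emph{upper} edge of the kernel
meets the latent endpoint. Under analytic dependence on the severity, the
bounded noise may have any law at all. Under $C^k$ dependence it suffices that
$k$ exceed the order $\nu$ of the kink at that point, and identification fails
for $k<\nu$. The ambiguity by even integers is real. For kernels with two
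power-law edges we compute the identified set, an arithmetic progression of
step $2$. The minimax rate for $\alpha$ modulo $2$ is $n^{-(k-\nu)/(2k+1)}$,
and the argument of one complex sample mean attains it. Knowing $\beta$ does
not improve this rate.
\end{abstract}

\section{Introduction}

\subsection{An edge index that the analyst does not know}

Let $S\ge0$ be a latent severity whose density behaves like $Ls^\alpha$ at $0$.
A severity $s$ is reported as a draw $Y$ from an unknown law $K(\cdot\mid s)$
with support edges $\ell(s)\le u(s)$. Only the marginal law $Q$ of $Y$ is
observed. \citet{Qi} studies this model when the lower edge moves with $s$ and
the conditional mass within $h$ of it is of order $h^{\beta+1}$. That paper
proves
\begin{equation}\label{eq:qi}
Q([a,a+h])\asymp h^{\alpha+\beta+2}\quad(h\downarrow0),\qquad a=\inf\supp Q .
\end{equation}
It concludes that the shape $\alpha$ is identified provided $\beta$ is known,
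and it shows that the scale $L$ is not.

The proviso is strong. The index $\beta$ describes the rarest errors of the
detector, and a mistake in $\beta$ passes one for one into $\alpha$.
\citet[Remark~7.1]{Qi} makes no claim about unknown $\beta$, and records
elsewhere that the proof never uses the upper edge $u$ (Remark~S14.1 there).
These two remarks suggest our question. \emph{Does the upper edge of the kernel
carry the information that separates $\alpha$ from $\beta$?} One would expect
not, since the upper edge brings an unknown exponent of its own.

\subsection{Model and results}

We drop every assumption on the lower edge of the noise. We assume instead that
the reading increases smoothly with the severity for each value of the noise,
and that the latent density is $s^\alpha$ times a smooth function. Both hold on
a range of severities long enough for the lower edge to pass $b=u(0)$. The
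response map and the noise law are unknown. The noise may be multivariate,
discrete or singular.

The observed law then determines $e^{i\pi\alpha}$ (Theorem~\ref{thm:id}). Hence
$\alpha$ is identified as soon as either $\alpha$ or $\beta$ is confined to a
known half-open interval of length two. For instance, it is identified on
$0\le\alpha<2$, which is the range $-1\le\xi<-1/3$ of the extreme-value index
$\xi=-1/(\alpha+1)$.

Nothing finer is identified in general. A smooth member with two power-law
edges can exchange any even integer between $\alpha$ and the edge exponents
without changing $Q$, as long as the exponents stay admissible
(Theorem~\ref{thm:set}). The part that is identified can be estimated at a
polynomial rate, which approaches $n^{-1/2}$ as the smoothness grows
(Theorem~\ref{thm:rate}).

\subsection{Mechanism and the upper edge}

The following heuristic explains the number two. The joint support of $(S,Y)$
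has two corners on the line $s=0$. At the lower corner, $y-a$ is the
\emph{sum} of a small severity and a small distance to the noise edge. At the
upper corner, $y-b$ is their \emph{difference}. If the upper edge has exponent
$\beta_+$, the two corners contribute positive multiples of
\[
(i\omega)^{-\alpha-1}(i\omega)^{-\beta-1}
\qquad\text{and}\qquad
(i\omega)^{-\alpha-1}(-i\omega)^{-\beta_+-1}
\]
to the Fourier transform of $Q$, centred at $a$ and at $b$ respectively. The
first expression depends only on $\alpha+\beta$. The modulus of the second gives
$\alpha+\beta_+$, and its argument gives $\alpha-\beta_+$ modulo $4$. Together
they give $\alpha$ modulo $2$.

The proof does not need a power law. We continue $s^\alpha$ to negative
severities, where it acquires the factor $e^{-i\pi\alpha}$. All these
fictitious severities are reported below $b$. A suitable test function is
positive there, so averaging over the noise changes the modulus of their
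contribution and leaves its argument alone.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A phase lemma} valid for every bounded noise law
(Lemma~\ref{lem:phase}).
\item \textbf{Identifiability of the shape modulo two}, with no known edge
index, no symmetry and no second reading (Theorem~\ref{thm:id}).
\item \textbf{The exact identified set} for kernels with two power-law edges,
and the smoothness threshold below which a whole interval of shapes is
compatible with $Q$ (Theorem~\ref{thm:set}).
\item \textbf{Matching minimax bounds}, with an explicit estimator and a second
one that adapts to the noise at a logarithmic cost (Theorem~\ref{thm:rate}).
\end{itemize}

\subsection{Positioning and outline}

Endpoint methods for contaminated data work at the edge of the observed support
\citep{GT,Qi}. We work at an interior point, where the observed density is
typically positive. Sections~\ref{sec:app}--\ref{sec:wit} give the application,
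the model, the results and the examples. Section~\ref{sec:rel} discusses
earlier work and Section~\ref{sec:scope} the limits of the results. All proofs
not given in the main text are in the Supplementary Material below.

\section{The edge index in the measurement problem}\label{sec:app}

In the traffic-conflict application of \citet{Qi}, a time-to-collision $s$ at
closing speed $v_0$ is reported as
\begin{equation}\label{eq:ratio}
Y=\frac{v_0s+\delta_d+\eps_d}{v_0+\delta_v+\eps_v},
\end{equation}
with offsets $\delta_d,\delta_v$ and bounded jitters $\eps_d,\eps_v$. If the
jitters are independent with edge exponents $\gamma_d,\gamma_v$, then
$\beta=\gamma_d+\gamma_v+1$. Two uniform jitters give $\beta=1$. If the gap
jitter is instead the difference of two independent uniform position errors,
then $\beta=2$. An analyst who assumes the first model when the second is true
will read $\alpha=1$ as $\alpha=2$ from \eqref{eq:qi}.

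Our kernel axiom uses only that \eqref{eq:ratio} is affine and increasing in
$s$. The vector $W=(v_0,\delta_d,\delta_v,\eps_d,\eps_v)$, independent of $S$,
may have any bounded joint law that keeps $Y$ nonnegative and keeps $v_0$ and
the denominator above a positive constant.

\section{Setup and the model classes}\label{sec:setup}

\subsection{Axioms}

A \emph{member} is a pair $(F_S,K)$, with $F_S$ a law on $[0,\infty)$ and $K$ a
Markov kernel into $[0,\infty]$. Its observed law is $Q=KF_S$. Two members are
\emph{equivalent} if they have the same $Q$. The objects of a second member
carry the mark $\sharp$. We fix a severity range $s_R>0$ and a score level
$y_*>0$.

For real $k>0$ put $m=\lceil k\rceil-1$. The $C^k$ norm is the sum of the
suprema of the derivatives up to order $m$ and the H\"older seminorm of order
$k-m$ of the $m$th derivative. We write $t_+^\alpha=t^\alpha\mathbf 1\{t>0\}$
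and $t_-^\alpha=|t|^\alpha\mathbf 1\{t\le0\}$.

\begin{assumption}[Members of class $C^k$]\leavevmode
\begin{itemize}
\item[\textbf{B1}] (\emph{latent tail}) On $[0,s_R]$ the law $F_S$ has density
$s^\alpha g(s)$, where $\alpha\ge0$ and $g\in C^k$ is positive.
\item[\textbf{B2}] (\emph{monotone response}) There are a random element $W$ and
measurable maps $\Phi\ge0$ and $\lambda>0$, with $\lambda(0,\cdot)=1$, such that
\[
K(B\mid s)=\E\bigl[\lambda(s,W)\,\mathbf 1\{\Phi(s,W)\in B\}\bigr]
\qquad(0\le s\le s_R).
\]
Uniformly in $w$, the norms $\|\lambda(\cdot,w)\|_{C^k}$ and
$\|\Phi(\cdot,w)\|_{C^{k+1}}$ are bounded, and $\partial_s\Phi$ is bounded below
by a positive constant.
\item[\textbf{B3}] (\emph{the signal outruns the noise})
$b:=u(0)<y_*<y_1:=\inf_{s\ge s_R}\ell(s)$.
\end{itemize}
\end{assumption}

For $\lambda\equiv1$, B2 says that $Y=\Phi(S,W)$ with $W$ independent of $S$.
The weight $\lambda$ also lets the noise law vary with the severity. The
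\emph{size} of a member is the largest of $\alpha$, $\|g\|_{C^k}$, $1/g(0)$,
the two norm bounds in B2, $\sup1/\partial_s\Phi$ and $1/(y_1-y_*)$.

A member is \emph{smooth} if it is of class $C^k$ for every $k$. It is
\emph{analytic} if B1--B3 hold and $g$, $\lambda(\cdot,w)$, $\Phi(\cdot,w)$
extend holomorphically to one complex neighbourhood of $[0,s_R]$, with bounds
uniform in $w$. None of these terms restricts the law of $W$.

\subsection{The classes}

\begin{definition}[Kink order]
Put
\[
M(h)=K([b-h,b]\mid0)>0,\qquad
\nu=\alpha+\liminf_{h\downarrow0}\frac{\log M(h)}{\log h}\in[\alpha,\infty].
\]
The class $\M^k$ consists of the members of class $C^k$ with $\nu<k$. The class
$\M^\infty$ consists of the smooth members with $\nu<\infty$. The class
$\M^{\rm an}$ consists of all analytic members.
\end{definition}

\begin{definition}[Lower edge index]
A member \emph{has lower edge index} $\beta\ge0$ if it satisfies axioms A5$^-$
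and A6 of \citet{Qi}. That is, $\ell$ is nondecreasing,
$\ell(s)-\ell(0+)\asymp s$ on $(0,s_R]$, and
$K([\ell(s),\ell(s)+h]\mid s)=c_K(s)h^{\beta+1}(1+o(1))$ as $h\downarrow0$,
uniformly on $(0,s_R]$, with $c_K$ bounded above and away from zero near $s=0$.
\end{definition}

The only result we take from \citet{Qi} is Lemma~4.1 there, which gives
\eqref{eq:qi} for every member that satisfies B1 and has lower edge index
$\beta$.

\begin{remark}[Product form]\label{rem:product}
Let $\Phi$ be as in B2 and let $\mu\neq0$ be a finite measure. Let $G(\cdot,w)$
be bounded in $C^k$ and bounded below by a positive constant, uniformly in $w$.
Suppose that on $\{S\le s_R\}$ the law of $(S,Y)$ is the image of
$s^\alpha G(s,w)\,ds\,\mu(dw)$ under $(s,w)\mapsto(s,\Phi(s,w))$. Then B1 and B2
hold with
\[
g(s)=\int G(s,w)\,\mu(dw),\qquad W\sim\frac{G(0,w)\,\mu(dw)}{g(0)},\qquad
\lambda(s,w)=\frac{G(s,w)\,g(0)}{G(0,w)\,g(s)} .
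\]
We always take the version of $K$ that these formulas define.
\end{remark}

\begin{definition}[Two-edge members]
Let $\ell<u$ be $C^\infty$ on $[0,s_R]$ with positive derivatives. Let $\ell$ be
nondecreasing on $[0,\infty)$, and assume B3. The member is \emph{two-edge} of
class $C^k$, with exponents $\alpha\ge0$, $\beta\ge0$ and $\beta_+>-1$, if on
$\{S\le s_R\}$ the pair $(S,Y)$ has density
\begin{equation}\label{eq:two}
s^\alpha\,(y-\ell(s))^\beta\,(u(s)-y)^{\beta_+}\,\varphi(s,y)
\quad\text{on}\quad D=\{0\le s\le s_R,\ \ell(s)\le y\le u(s)\},
\end{equation}
with $\varphi\in C^k(D)$ positive. We call it smooth if $\varphi\in C^\infty(D)$.
\end{definition}

Remark~\ref{rem:product} applies with $\Phi=\ell+w(u-\ell)$ and
$\mu(dw)=w^\beta(1-w)^{\beta_+}dw$ on $[0,1]$. So a two-edge member satisfies
B1--B3. It has lower edge index $\beta$ and kink order
$\nu=\alpha+\beta_++1>0$.

\section{Main results}\label{sec:main}

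\subsection{Identification}

Define $\psi(+\infty)=0$ and
\begin{equation}\label{eq:psi}
\psi(y)=\begin{cases}\exp(-|y|^{1/4}),&y\le0,\\
\exp(-e^{i\pi/4}y^{1/4}),&y>0,\end{cases}
\qquad\quad
T(x,h)=\int\psi\Bigl(\frac{y-x}{h}\Bigr)\,Q(dy).
\end{equation}

\begin{lemma}[Phase lemma]\label{lem:phase}
For a member of class $C^k$ there are $c,C,h_0>0$, depending only on
$k,s_R,y_*$ and an upper bound for its size, with the following property. For
$b\le x\le y_*$ and $0<h\le h_0$ there is a real number $R(x,h)$ such that
\begin{gather}
\bigl|T(x,h)+e^{-i\pi\alpha}R(x,h)\bigr|\le Ch^{k+1},\label{eq:phase}\\
0\le R(x,h)\le C\exp\bigl(-((x-b)/h)^{1/4}\bigr),\label{eq:Rup}\\
R(x,h)\ge c\,h^{\alpha+1}M(h)\qquad\text{if }x\le b+h.\label{eq:Rlow}
\end{gather}
\end{lemma}

Write $d(\alpha,\alpha\sh)=\dist(\alpha-\alpha\sh,2\Z)$. For $R,R\sh\ge0$ we have
\begin{equation}\label{eq:chord}
R\,d(\alpha,\alpha\sh)\le\bigl|Re^{-i\pi\alpha}-R\sh e^{-i\pi\alpha\sh}\bigr| .
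\end{equation}
Indeed, the right side is at least $|R-R\sh|$. By the triangle inequality it is
therefore at least
$\frac12R|e^{-i\pi\alpha}-e^{-i\pi\alpha\sh}|=R\sin(\pi d/2)\ge Rd$.

\begin{theorem}[Shape modulo two]\label{thm:id}
Let two equivalent members both lie in $\M^k$, or both in $\M^\infty$, or both
in $\M^{\rm an}$. Then $b\sh=b$ and $\alpha\sh-\alpha\in2\Z$.
\end{theorem}

\begin{proof}
Take two members of $\M^k$, labelled so that $b\sh\le b$. Lemma~\ref{lem:phase}
applies to both at $x=b$, and they have the same $T$. Hence
\[
\bigl|R(b,h)e^{-i\pi\alpha}-R\sh(b,h)e^{-i\pi\alpha\sh}\bigr|=O(h^{k+1}).
\]
Since $\nu<k$, \eqref{eq:Rlow} gives $R(b,h)/h^{k+1}\to\infty$ along a sequence
$h\downarrow0$. So $d(\alpha,\alpha\sh)=0$ by \eqref{eq:chord}. If $b\sh<b$, then
\eqref{eq:Rup} would make $R\sh(b,h)$, and hence $R(b,h)$, of order
$O(h^{k+1})$, a contradiction. For $\M^\infty$, choose $k>\max(\nu,\nu\sh)$. The
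analytic case is proved in Section~\ref{s:an}.
\end{proof}

The proof gives a recovery formula on $\M^k$. The point $b$ is the largest
$x\le y_*$ at which $h^{-k-1}|T(x,h)|$ is unbounded as $h\downarrow0$. Along any
sequence $h\downarrow0$ on which $h^{-k-1}|T(b,h)|\to\infty$,
\[
e^{-i\pi\alpha}=-\lim\,T(b,h)/|T(b,h)| .
\]

\begin{corollary}[The edge index need not be known]\label{cor:beta}
In any one of the three classes, consider the members that have a lower edge
index, which may differ from member to member. Then $Q$ determines
$\alpha+\beta$, and it determines each of $\alpha$ and $\beta$ modulo $2$. Both
are identified if one of them is restricted to a half-open interval of length
$2$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:qi} with Theorem~\ref{thm:id}.
\end{proof}

\subsection{The identified set}

\begin{theorem}[Sharpness]\label{thm:set}
Fix a smooth two-edge member with exponents $(\alpha,\beta,\beta_+)$ and kink
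order $\nu$. Put $J=[0,\alpha+\beta]\cap[0,\nu)$.
\begin{enumerate}
\item The shapes of the equivalent smooth two-edge members form exactly the set
$J\cap(\alpha+2\Z)$.
\item Let $k<\nu$, or let $k=\nu$ with $\nu$ not an integer. Then every point of
$J$ is the shape of an equivalent two-edge member of class $C^k$ and kink order
$\nu$.
\item For each $\gamma>0$ there are equivalent smooth members with $\nu=\infty$
whose shapes fill $[0,\gamma]$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:id} and part~(i), a function of $\alpha$ is identifiable
over $\M^\infty$ if and only if it has period $2$. Part~(ii) shows that $k=\nu$
is the true smoothness threshold. Part~(iii) shows that the condition
$\nu<\infty$, which analytic members do not need, cannot be dropped for smooth
ones.

\subsection{Estimation}

Let $0<\bar\nu<k$. Write $\M(k,\bar\nu,\bar C)$ for the members of class $C^k$
and size at most $\bar C$ that satisfy
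$h^\alpha M(h)\ge h^{\bar\nu}/\bar C$ for $0<h\le1$. This is only a lower bound
on the edge mass. No expansion of $M$ is assumed.

Given an i.i.d.\ sample $Y_1,\dots,Y_n$ from $Q$, put $h=n^{-1/(2k+1)}$ and
$\mathcal G=\{y_*,y_*-h,y_*-2h,\dots\}\cap[0,\infty)$. Let $\hat T_1(x)$ and
$\hat T_2(x)$ be the means of $\psi((Y_j-x)/h)$ over the two halves of the
sample. We define two estimators with values in $[0,2)$.

\emph{The threshold estimator.} Let $c_0=c/(4\bar C)$, with $c$ from
Lemma~\ref{lem:phase}. Let $\hat x$ be the largest $x\in\mathcal G$ with
$|\hat T_1(x)|\ge2c_0h^{\bar\nu+1}$, or $y_*$ if there is none. Define
$\hat\alpha$ by $\hat T_2(\hat x)=-e^{-i\pi\hat\alpha}|\hat T_2(\hat x)|$, with
$\hat\alpha=0$ if this mean vanishes.

\emph{The intersection estimator.} For $x\in\mathcal G$ let
\[
\Theta(x)=\bigl\{\theta\in[0,2):\
\dist\bigl(\hat T_1(x),\,-e^{-i\pi\theta}[0,\infty)\bigr)\le h^{k+1}\log n\bigr\}.
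\]
Intersect these sets in order of decreasing $x$. Let $\tilde\alpha$ be the
smallest point of the last nonempty intersection. This estimator uses neither
$\bar\nu$ nor $\bar C$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Put $r_n=n^{-(k-\bar\nu)/(2k+1)}$. There are constants $C_1,c_1>0$ such that the
following hold for all large $n$, with suprema over $\M(k,\bar\nu,\bar C)$.
\begin{enumerate}
\item $\sup\E\,d(\hat\alpha,\alpha)\le C_1r_n$ and
$\sup\E\,d(\tilde\alpha,\alpha)\le C_1r_n\log n$.
\item If $\bar C$ is large enough, every estimator $\alpha_n$ has
$\sup\E\,d(\alpha_n,\alpha)\ge c_1r_n$. This remains true when the supremum is
restricted to members with any prescribed lower edge index.
\end{enumerate}
\end{theorem}

\begin{corollary}[The shape itself]\label{cor:full}
For each $\beta_0\ge0$ there is an estimator $\check\alpha$ such that
$|\check\alpha-\alpha|=O_P(r_n)$ at every member of $\M(k,\bar\nu,\bar C)$ that
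has a lower edge index $\beta$ with $|\beta-\beta_0|<1$.
\end{corollary}

\section{Witnesses and a confounding pair}\label{sec:wit}

The affine-random, ratio and corner witnesses of \citet{Qi} all have the form
$Y=\Phi(S,W)$, with $\Phi$ affine and increasing in $s$. With the canonical
power law as $F_S$, they lie in $\M^{\rm an}$ whenever $u(0)<y_*<\ell(s_R)$,
whatever their jitter laws.

The worked instance of that paper has $\alpha=1$, uniform jitter, $u(0)=0.5$
and $\ell(s_R)=2.1$. With $y_*=1$ it is a smooth two-edge member with exponents
$(1,0,0)$. If $\beta$ is unknown, \eqref{eq:qi} allows every shape in $[0,1]$.
Theorem~\ref{thm:set}(i) leaves only $\alpha=1$.

\begin{example}[Shapes $0$ and $2$ with the same observed law]
After rescaling, assume $1<y_*<s_R$. Let $Y=S+W$ with independent summands, and
take the latent and noise densities
\begin{align*}
f(s)&=\frac{e^{-s}}{4\pi^2}\Bigl(1-2s+\frac{1+4\pi^2}{2}s^2\Bigr),&
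\rho(w)&=(1-\cos2\pi w)\,\mathbf 1_{[0,1]}(w),\\
f\sh(s)&=\tfrac12s^2e^{-s},&\rho\sh(w)&=\mathbf 1_{[0,1]}(w),
\end{align*}
for $s\ge0$. The quadratic has negative discriminant, so $f>0$. With
$P=1+(2\pi)^{-2}\partial^2$ we have $f=Pf\sh$ and $\rho\sh=P\rho$ as
distributions on $\R$. No boundary terms arise, because $f\sh$ and $\rho$ are
continuously differentiable on $\R$. Hence $\int f=1$ and
\[
f*\rho=(Pf\sh)*\rho=f\sh*(P\rho)=f\sh*\rho\sh .
\]
Both members are analytic and two-edge, with exponents $(0,2,2)$ and $(2,0,0)$.
By Theorem~\ref{thm:set}(i), no smooth two-edge member with a third shape has
this observed law.
\end{example}

\section{Related work}\label{sec:rel}

\subsection{Endpoints and tail indices under measurement error}

\citet{GT} estimate an endpoint under additive error, and the sum
$\alpha+\beta+2$ already governs their rate. \citet{FSV} estimate a boundary
under an unknown symmetric error. In both papers the target is a location.
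\citet{Pere} estimate an extreme-value index from erroneous observations, in a
regime where the error vanishes. For uncontaminated data, \citet{HW} show how a
second-order expansion of the tail fixes the best rate for the tail index.

\subsection{Deconvolution with an unknown error law}

An unknown error law is usually offset by an auxiliary sample of errors
\citep{Johannes}, by symmetry \citep{DH}, or by a multivariate signal observed
with independent noise components \citep{GLL}. The idea that a phase can survive
an unknown error is central to \citet{DH}. There the error is additive with a
positive characteristic function, so the global phase function of the signal is
preserved. Here the noise need be neither additive nor symmetric, and the phase
is local to $b$. \citet{SB} also recover a local feature, the geometry of a
junction of rays, without recovering an unknown blur.

\subsection{Phases of singularities}

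It is classical that the type of a critical point of a function shows in the
singularity of its distribution of values \citep{VH}. In signal processing,
\citet{SDM} read the local symmetry of a cusp from the phase of complex wavelet
coefficients, and \citet{VFUB} fit the parameters of self-similar singularities
from such coefficients. Our $T$ is a complex wavelet transform in this sense.
The imaginary part of $\psi$ is, up to sign and dilation, the function
$e^{-y^{1/4}}\sin y^{1/4}$ with vanishing moments found by \citet{St}. The rule
defining $\tilde\alpha$ is the intersection of confidence intervals of
\citet{GN}, run over locations instead of bandwidths.

\subsection{Relation to the present paper}

The closest result is Theorem~4.2 of \citet{Qi}. It needs the exact value of
$\beta$, and its accompanying estimator comes without a proof of consistency or
a rate. The singularity results just cited describe the observed function
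itself. To our knowledge, it has not been shown before that one phase is
invariant under averaging over an arbitrary bounded noise, or that this
identifies a latent exponent modulo two. We know of no earlier version of the
identified set or of the minimax rate.

\section{Discussion and scope}\label{sec:scope}

\begin{remark}[What replaces a known $\beta$]
Our classes and those of \citet{Qi} are not nested. We assume less about the
noise law and more about the dependence on $s$. Theorem~\ref{thm:set}(ii) shows
that the smoothness is needed. So is a range condition such as B3. Indeed, let
$S$ and $W$ be independent with densities $(\alpha+1)s^\alpha$ and
$(\beta+1)w^\beta$ on $[0,1]$, and let $Y=S+W$ and $s_R=1$. Then B1 and B2 hold
with analytic data and $b=y_1$. Exchanging $S$ and $W$ exchanges $\alpha$ and
$\beta$ and preserves $Q$.
\end{remark}

\begin{remark}[What is not claimed]
The scale $L$ remains unidentified, since both members of the worked
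scale-conjugation pair of \citet{Qi} are analytic. The exact identified set is
computed only within the two-edge family. We do not decide the case where $k=\nu$
is an integer, nor whether adaptation to $\bar\nu$ must cost a logarithm. The
function $\psi$ was chosen to serve all $k$ at once, and its constants have not
been tuned for finite samples.
\end{remark}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{A normal form for the observed density}

In this section and the next, constants depend only on $k,s_R,y_*$ and an upper
bound for the size. Put $X=\Phi(0,W)$. Its law is $K(\cdot\mid0)$, so
$0\le X\le b$ almost surely and $M(h)=\mathbb P(X\ge b-h)$.

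\begin{lemma}[Normal form]\label{lem:normal}
For a member of class $C^k$ there are $c,C,\delta>0$ and functions
$A_w:\R\to\R$, jointly measurable in $w$ and their argument, such that:
\begin{enumerate}
\item $A_w$ is supported in $[-C,C]$ and $\|A_w\|_{C^k}\le C$;
\item $A_w\ge0$ on $(-\infty,0]$ and $A_w\ge c$ on $[-\delta,0]$;
\item on $(-\infty,y_1)$ the law $Q$ has the bounded density
$q(y)=\E[(y-X)_+^\alpha A_W(y-X)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_w:[0,t_w]\to[0,s_R]$ be the inverse of
$s\mapsto\Phi(s,w)-\Phi(0,w)$. By B2, $t_w$ and $\|\sigma_w\|_{C^{k+1}}$ are
bounded, and $\sigma_w'$ is bounded away from zero. Hence
$\sigma_w(t)/t=\int_0^1\sigma_w'(\theta t)\,d\theta$ is bounded in $C^k$ and
bounded away from zero. So
\begin{equation}\label{eq:A}
A_w(t)=\Bigl(\frac{\sigma_w(t)}t\Bigr)^{\alpha}\sigma_w'(t)\,
g(\sigma_w(t))\,\lambda(\sigma_w(t),w),\qquad0\le t\le t_w,
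\end{equation}
is bounded in $C^k$, and $A_w(0)=g(0)\,\partial_s\Phi(0,w)^{-\alpha-1}\ge2c$ for
some $c>0$.

By B3, severities above $s_R$ put no mass below $y_1$. Since $\lambda>0$, B3
also gives $X+t_W=\Phi(s_R,W)\ge y_1$ almost surely. The substitution
$s=\sigma_W(y-X)$ in $Q=KF_S$ now yields (iii).

Extend $A_w$ beyond each endpoint by its Taylor polynomial of degree $m$ there.
The extensions are bounded in $C^k$ on bounded intervals, so $A_w\ge c$ on
$[-2\delta,0]$ for some $\delta>0$. Multiply by a fixed nonnegative smooth cutoff
that equals $1$ on $[-\delta,\sup_wt_w]$ and has compact support in
$(-2\delta,\infty)$. This gives (i) and (ii) and does not affect (iii).
\end{proof}

\section{Proof of the phase lemma}

On the closed lower half-plane put $\psi(z)=\exp(-(-z)^{1/4})$, with
$\arg(-z)\in[0,\pi]$. This agrees with \eqref{eq:psi} on $\R$. It is continuous,
holomorphic in the interior, and satisfies
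\begin{equation}\label{eq:decay}
|\psi(z)|\le\exp\bigl(-|z|^{1/4}/\sqrt2\bigr).
\end{equation}
Let $[z]^\alpha$ be the power with $\arg z\in[-\pi,0]$. For real $t$,
\begin{equation}\label{eq:split}
t_+^\alpha=[t]^\alpha-e^{-i\pi\alpha}t_-^\alpha .
\end{equation}

Let $h\le h_0=\min(\delta,1)$, and define $q$ on all of $\R$ by the formula in
Lemma~\ref{lem:normal}(iii). The measure $Q-q\,dy$ has bounded variation and is
carried by $[y_1,\infty]$. Since $x\le y_*$, its contribution to $T(x,h)$ is
$O(h^{k+1})$ by \eqref{eq:decay}. Inserting \eqref{eq:split} in $q$ gives
\[
T(x,h)=\E I-e^{-i\pi\alpha}R(x,h)+O(h^{k+1}),
\]
where
\begin{align*}
I&=\int_\R\psi\Bigl(\frac{y-x}h\Bigr)[y-X]^\alpha A_W(y-X)\,dy,\\
R(x,h)&=\E\int_0^\infty\psi\Bigl(\frac{X-t-x}h\Bigr)\,t^\alpha A_W(-t)\,dt .
\end{align*}

\emph{The term $I$.} Let $p$ be the Taylor polynomial of degree $m$ of
$y\mapsto A_W(y-X)$ at $y=x$. The function $\psi((z-x)/h)[z-X]^\alpha p(z)$ is
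holomorphic in the lower half-plane and continuous up to $\R$. By
\eqref{eq:decay} it decays faster than any power. Its integral over $\R$ is
therefore zero, by Cauchy's theorem. The Taylor remainder is at most $C|y-x|^k$,
and $|x-X|\le y_*$. Thus
\[
|I|\le Ch^{k+1}\int_\R|\psi(v)|\,(y_*+|v|)^\alpha|v|^k\,dv ,
\]
which proves \eqref{eq:phase}.

\emph{The term $R$.} We have $X-t-x\le b-x\le0$. So the factor $\psi$ is positive
and at most $\exp(-((x-b)/h)^{1/4})$. With Lemma~\ref{lem:normal}(i) and (ii)
this gives \eqref{eq:Rup}. If $x\le b+h$, keep only $X\ge b-h$ and $t\le h$.
There $|X-t-x|\le3h$ and $A_W(-t)\ge c$, so
\[
R(x,h)\ge\frac{c\,\psi(-3)}{\alpha+1}\,h^{\alpha+1}M(h).
\]
This is \eqref{eq:Rlow}, after renaming the constant.\qed

\section{The analytic case of Theorem~\ref{thm:id}}\label{s:an}

Take an analytic member. By Cauchy's estimates, $\operatorname{Re}\partial_s\Phi$
is bounded away from zero on a thin convex neighbourhood of $[0,s_R]$, uniformly
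in $w$. So $\Phi(\cdot,w)$ is injective there, and $\sigma_w$ extends
holomorphically and boundedly to a neighbourhood of $[0,t_w]$ of fixed width. On
a smaller such neighbourhood, $\sigma_w(t)/t$ has positive real part. Hence
there is $\delta>0$ such that formula \eqref{eq:A} defines a uniformly bounded
holomorphic function $A_w$ within distance $2\delta$ of $[0,t_w]$. It is real on
the real axis and, for small $\delta$, positive on $[-\delta,0]$. We use this
extension in place of the one in Lemma~\ref{lem:normal}.

On the rectangle
$U=\{b-\delta<\operatorname{Re}z<y_*,\ 0\le\operatorname{Im}z<\delta\}$ define
\[
H(z)=\E\bigl[(z-X)^\alpha A_W(z-X)\bigr],\qquad\arg(z-X)\in[0,\pi].
\]
This makes sense because $-\delta<\operatorname{Re}z-X<t_W$. The function $H$ is
continuous on $U$ and holomorphic in its interior. For real $y\in U$,
\[
H(y)=q(y)+e^{i\pi\alpha}r(y),\qquad r(y)=\E\bigl[(y-X)_-^\alpha A_W(y-X)\bigr].
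\]
Since $b$ is the essential supremum of $X$, we have $r>0$ on $(b-\delta,b)$ and
$r=0$ on $(b,y_*)$.

Now take two equivalent analytic members with $b\sh\le b$ and a common $\delta$,
so that $U\subseteq U\sh$. We have $q=q\sh$ almost everywhere below $y_*$. So the
continuous function $H-H\sh$ vanishes on $(b,y_*)$. By Schwarz reflection it
vanishes on $U$. Therefore $e^{i\pi\alpha}r=e^{i\pi\alpha\sh}r\sh$ almost
everywhere on $(b-\delta,b)$. There $r>0$ and $r\sh\ge0$. It follows that
$e^{i\pi\alpha}=e^{i\pi\alpha\sh}$. It also follows that $r\sh>0$ almost
everywhere on that interval, whence $b\sh=b$.\qed

\section{The two singularities of a two-edge marginal}

We write $\hat f(\omega)=\int e^{-i\omega y}f(y)\,dy$. We use the following
classical expansion \citep[Sect.~2.8]{Erd}. For $p>-1$ and
$\phi\in C_c^\infty(\R)$,
\begin{equation}\label{eq:erd}
\int_0^\infty t^p\phi(t)e^{\mp i\omega t}\,dt\ \sim\
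\sum_{j\ge0}\frac{\phi^{(j)}(0)}{j!}\,\Gamma(p+j+1)\,(\pm i\omega)^{-p-j-1}
\qquad(\omega\to+\infty),
\end{equation}
uniformly for $\phi$ in bounded subsets of $C_c^\infty$.

\begin{lemma}[Corner expansions]\label{lem:corner}
Let $\ell<u$ be smooth on $[0,s_R]$ with positive derivatives, and put
$a=\ell(0)$ and $b=u(0)$. Assume $b<\ell(s_R)$. Fix exponents as in
\eqref{eq:two} and put $\nu=\alpha+\beta_++1$. For real $\varphi\in C^\infty(D)$,
not necessarily positive, let $\Pi\varphi(y)$ be the integral of \eqref{eq:two}
over $s$.
\begin{enumerate}
\item $\Pi\varphi$ is smooth on $(a,\ell(s_R))\setminus\{b\}$. It is also smooth
at $b$ if $\varphi$ vanishes near $(0,b)$.
\item $(y-a)^{-\alpha-\beta-1}\Pi\varphi(y)$ is smooth up to $y=a$. Its value
there is a positive multiple of $\varphi(0,a)$.
\item Near $x=0$, $\Pi\varphi(b+x)$ is the sum of a smooth function and a
compactly supported real function $V$, smooth off $0$, with
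\begin{equation}\label{eq:V}
\hat V(\omega)\sim e^{i\pi(\nu-1)/2}\,e^{-i\pi\alpha}\,\omega^{-\nu-1}
\sum_{j\ge0}v_j\,(i\omega)^{-j}\qquad(\omega\to+\infty).
\end{equation}
The $v_j$ are real and depend linearly on the Taylor series of $\varphi$ at
$(0,b)$. The coefficient $v_0$ is a positive multiple of $\varphi(0,b)$. Every
real sequence $(v_j)$ arises from some $\varphi$.
\item $\Pi\varphi$ is $C^k$ near $b$ if $k<\nu$, or if $k=\nu$ is not an integer.
\end{enumerate}
\end{lemma}

\begin{proof}
We localize $\varphi$ by a partition of unity. Points with $s=s_R$ have
$y\ge\ell(s_R)$ and play no role. Away from the corners $(0,a)$ and $(0,b)$, at
most one of $s$, $y-\ell(s)$ and $u(s)-y$ vanishes. Call it $r$. Since
$\ell',u'>0$, the pair $(r,y)$ is a coordinate system. The local contribution has
the form $\int_0^\infty r^p\phi(r,y)\,dr$, with $p>-1$ and $\phi\in C_c^\infty$,
and is smooth in $y$. The same holds at interior points. This proves (i).

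Near $(0,a)$ put $r=\ell(s)-a$. The marginal is
$\int_0^{y-a}r^\alpha(y-a-r)^\beta\phi(r,y)\,dr$, where $\phi$ is $\varphi$ times
a fixed positive smooth function. The substitution $r=(y-a)\theta$ proves (ii).

Near $(0,b)$ put $r=u(s)-b$ and $t=u(s)-y$, so that $y-b=r-t$. The localized
density becomes $r^\alpha t^{\beta_+}\phi(r,t)$ on $r,t\ge0$. Near the origin,
$\phi$ is again $\varphi$ times a fixed positive smooth function. Let $V$ be the
density of $r-t$ under this signed measure. Then
\[
\hat V(\omega)=\int_0^\infty\!\!\int_0^\infty
r^\alpha t^{\beta_+}\phi(r,t)\,e^{-i\omega r}e^{i\omega t}\,dr\,dt .
\]
Apply \eqref{eq:erd} in $r$, uniformly in $t$, and then in $t$. Since
$(i\omega)^{-\alpha-1}(-i\omega)^{-\beta_+-1}
=e^{i\pi(\nu-1)/2}e^{-i\pi\alpha}\omega^{-\nu-1}$, we obtain \eqref{eq:V} with
\[
v_j=\sum_{l=0}^j(-1)^l\,\phi_{j-l,\,l}\;\Gamma(\alpha+j-l+1)\,\Gamma(\beta_++l+1),
\]
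where $\phi_{j,l}$ is the Taylor coefficient of $r^jt^l$. By Borel's lemma we may
take $\phi$ independent of $t$ near the origin, with arbitrary $\phi_{j,0}$. This
proves (iii).

Finally, $|\hat V(\omega)|\le C(1+|\omega|)^{-\nu-1}$. For the stated $k$, Fourier
inversion gives $m$ bounded derivatives and
\[
|V^{(m)}(x+\eta)-V^{(m)}(x)|\le C\int(1+|\omega|)^{m-\nu-1}\min(2,|\omega\eta|)\,d\omega
\le C'|\eta|^{k-m}.
\]
This proves (iv).
\end{proof}

\section{Proof of Theorem~\ref{thm:set}}

The given member has observed density $q=\Pi\varphi$ on $(a,y_1)$, where
$y_1=\ell(s_R)$. This density is continuous and positive.

\paragraph{Necessity in (i).}
Take an equivalent smooth two-edge member. Theorem~\ref{thm:id} gives $b\sh=b$
and $\alpha\sh\in\alpha+2\Z$. Lemma~\ref{lem:corner}(ii) gives $a\sh=a$ and
$\alpha\sh+\beta\sh=\alpha+\beta$. The function $V-V\sh$ is smooth with compact
support, and $v_0,v_0\sh>0$. So \eqref{eq:V} forces $\nu\sh=\nu$. The constraints
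$\beta\sh\ge0$ and $\beta_+\sh>-1$ now say that $\alpha\sh\in J$.

\paragraph{Construction for (i) and (ii).}
Let $\alpha\sh\in J$, with $\alpha\sh\in\alpha+2\Z$ in case (i). Below,
\emph{regular} means $C^\infty$ in case (i) and $C^k$ in case (ii). Put
\[
\beta\sh=\alpha+\beta-\alpha\sh\ge0,\qquad\beta_+\sh=\nu-1-\alpha\sh>-1 .
\]
Choose $y_*<y_2<y_3<y_1$. Let $\ell\sh,u\sh$ be affine, with values $a,b$ at $0$
and $y_2,y_3$ at $s_R$. When $\ell\sh$ reaches $y_3$, the upper edge $u\sh$ is
already above $y_3$. So there is $s'>s_R$ with $\ell\sh(s')>y_3$ and
$\ell\sh<u\sh$ on $[0,s']$. Let $\Pi\sh$ be the operator of
Lemma~\ref{lem:corner} for these edges on $[0,s']$ and the new exponents.

\emph{Step 1: match the kink.} We choose a smooth $\varphi_0$ with
$\varphi_0(0,b)>0$ such that $q-\Pi\sh\varphi_0$ is regular near $b$. In case
(ii), $\varphi_0=1$ works by Lemma~\ref{lem:corner}(iv). In case (i), the
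prefactor in \eqref{eq:V} is the same for both sets of exponents. Choose
$\varphi_0$ to have the same coefficients $v_j$ as $q$. Then $v_0>0$ gives
$\varphi_0(0,b)>0$. The transform of $V-V\sh$ decays faster than any power as
$\omega\to+\infty$. It does so also as $\omega\to-\infty$, because $V-V\sh$ is
real. Hence $V-V\sh$ is smooth.

\emph{Step 2: match the rest of the density.} Let $0\le\chi\le1$ be smooth, equal
to $1$ near $(0,b)$, and supported in the disc of radius $\eta$ about that point.
For small $\eta$ we have $\varphi_0>0$ on this disc. In the coordinates $(r,t)$,
\[
0\le\Pi\sh(\chi\varphi_0)\le C\eta^{\alpha\sh}\int_0^{C\eta}t^{\beta_+\sh}\,dt=O(\eta^\nu),
\]
and this function is supported in $[b-\eta,b+\eta]$. Fix $\eta$ so small that the
numerator and the denominator of
\[
\theta=\frac{q-\Pi\sh(\chi\varphi_0)}{\Pi\sh(1-\chi)}
\]
are positive on $(a,y_3]$. The numerator equals
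$(q-\Pi\sh\varphi_0)+\Pi\sh((1-\chi)\varphi_0)$. By Step~1 and
Lemma~\ref{lem:corner}(i), $\theta$ is regular on $(a,y_3]$. By
Lemma~\ref{lem:corner}(ii) and $\alpha\sh+\beta\sh=\alpha+\beta$, it is smooth and
positive up to $a$. Thus
\[
\varphi\sh(s,y)=\chi(s,y)\varphi_0(s,y)+(1-\chi(s,y))\,\theta(y)\qquad(y\le y_3)
\]
is regular and positive, and $\Pi\sh\varphi\sh=q$ on $(a,y_3]$.

\emph{Step 3: complete the member.} Use \eqref{eq:two}, with the new data, as the
joint density on $\{S\le s_R\}$. This region lies in $\{y\le y_3\}$. Its
$y$-marginal $Q_0$ satisfies $Q_0\le Q$, with equality below $y_2$. So
$Q_1=Q-Q_0$ is a nonzero positive measure carried by $[y_2,\infty]$. Spread its
total mass uniformly over the severities in $(s_R,2s_R]$. For every $s>s_R$, let
$K\sh(\cdot\mid s)$ be $Q_1$ normalized. The resulting member has observed law
$Q$. Its lower edge is nondecreasing, and B3 holds because $b<y_*<y_2$. This
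proves (i) and (ii).

\paragraph{Proof of (iii).}
The function $\varphi_\flat=\exp\{-(u(s)-\ell(s))/(u(s)-y)\}$ is smooth on $D$ and
vanishes to infinite order on the upper edge. Take any member satisfying B3 whose
joint density on $\{S\le s_R\}$ is \eqref{eq:two}, with exponents $(0,\gamma,0)$
and with $\varphi$ a small positive multiple of $\varphi_\flat$. All $v_j$ vanish,
so $q$ is smooth at $b$.

Given $\alpha\sh\in[0,\gamma]$, take the exponents
$(\alpha\sh,\gamma-\alpha\sh,0)$ and the affine edges above. Then
$\Pi\sh\varphi_\flat\sh$ is also smooth at $b$. By Lemma~\ref{lem:corner},
$\theta=q/\Pi\sh\varphi_\flat\sh$ is smooth and positive on $[a,y_3]$. Put
$\varphi\sh=\theta(y)\varphi_\flat\sh$ and apply Step~3. The member obtained is
smooth, by Remark~\ref{rem:product} with
$\mu(dw)=w^{\gamma-\alpha\sh}e^{-1/(1-w)}dw$. It has shape $\alpha\sh$, kink order
$\infty$ and observed law $Q$.\qed

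\section{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
All constants are uniform over the class, and $n$ is large. Note that
$\sqrt{h/n}=h^{k+1}$ and $r_n=h^{k-\bar\nu}$. By Lemma~\ref{lem:normal}(iii) and
\eqref{eq:decay}, $\E|\psi((Y-x)/h)|^2\le Ch$ for $x\le y_*$. Hence
\begin{equation}\label{eq:var}
\E|\hat T_2(x)-T(x,h)|\le Ch^{k+1}.
\end{equation}
Also $|\psi|\le1$ and $h^{k+1}\log n\le h$. Bernstein's inequality, applied to
real and imaginary parts, shows that the event
\[
\mathcal E=\Bigl\{\max_{x\in\mathcal G}|\hat T_1(x)-T(x,h)|\le\tfrac12h^{k+1}\log n\Bigr\}
\]
fails with probability at most $Ch^{-1}\exp(-c\log^2n)\le1/n$. Since $d\le1$, its
complement contributes at most $1/n$ to either risk.

On $\mathcal E$, \eqref{eq:phase} gives
\begin{equation}\label{eq:good}
|\hat T_1(x)+e^{-i\pi\alpha}R(x,h)|\le h^{k+1}\log n\le c_0h^{\bar\nu+1}
\qquad(x\in\mathcal G,\ x\ge b).
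\end{equation}
Let $x_b$ be the grid point in $[b,b+h)$. By \eqref{eq:Rlow},
$R(x_b,h)\ge4c_0h^{\bar\nu+1}$.

\emph{The threshold estimator.} On $\mathcal E$, the point $x_b$ passes the
threshold by \eqref{eq:good}. So $\hat x\ge b$, and \eqref{eq:good} at $\hat x$
gives $R(\hat x,h)\ge c_0h^{\bar\nu+1}$. By \eqref{eq:chord},
\[
d(\hat\alpha,\alpha)\le
\frac{|\hat T_2(\hat x)+e^{-i\pi\alpha}R(\hat x,h)|}{c_0h^{\bar\nu+1}} .
\]
Both $\mathcal E$ and $\hat x$ depend only on the first half of the sample. Given
that half, the numerator has mean at most $Ch^{k+1}$, by \eqref{eq:phase} and
\eqref{eq:var}. This proves the first bound.

\emph{The intersection estimator.} On $\mathcal E$, \eqref{eq:good} shows that
$\alpha$ modulo $2$ lies in $\Theta(x)$ for every grid point $x\ge x_b$. So the
last nonempty intersection is contained in $\Theta(x_b)$. Hence there is $R\sh\ge0$
with
\[
|R(x_b,h)e^{-i\pi\alpha}-R\sh e^{-i\pi\tilde\alpha}|\le2h^{k+1}\log n ,
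\]
and \eqref{eq:chord} gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Put $\gamma=\alpha+\beta+2$, and let $Y_{(j)}$ be the order statistics. By
\eqref{eq:qi}, $Y_{(1)}-a=O_P(n^{-1/\gamma})$. By \eqref{eq:qi} and Chebyshev's
inequality, $Y_{(\lceil\sqrt n\rceil)}-a$ lies between two fixed positive
multiples of $n^{-1/(2\gamma)}$ with probability tending to one. Hence
\[
\hat\gamma=-\frac{\log n}{2\log(Y_{(\lceil\sqrt n\rceil)}-Y_{(1)})}\to\gamma
\quad\text{in probability}.
\]
Let $\check\alpha$ be the point of $\hat\alpha+2\Z$ nearest to
$\hat\gamma-\beta_0-2$. The latter converges to $\alpha+\beta-\beta_0$, which is
at distance less than $1$ from $\alpha$. Since $d(\hat\alpha,\alpha)=O_P(r_n)$, we
have $|\check\alpha-\alpha|=d(\hat\alpha,\alpha)$ with probability tending to one.
\end{proof}

\section{The lower bound}

We prove Theorem~\ref{thm:rate}(ii) by the two-point method
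\citep[Ch.~2]{Tsy}. We move $\eps$ from the noise exponents to the latent
exponent, and then cancel the low frequencies of the resulting change in $Q$.
Rescaling $S$ and $Y$ affects only the constant $\bar C$, so assume $s_R=3$ and
$y_*=2$.

\emph{Step 1: moving the exponent.} Fix $\alpha_0\in(0,\bar\nu)$ and put
$\beta_+=\bar\nu-1-\alpha_0>-1$. Let $\chi\ge0$ be smooth, equal to $1$ on
$(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. For complex $\eps$ in a
small disc about $0$, define
\begin{align*}
f_\eps(s)&=\frac{s^{\alpha_0+\eps}\chi(s/8)}{\Gamma(\alpha_0+\eps+1)}&&(s>0),\\
\rho_\eps(w)&=\frac{w^{\bar\nu-\eps}\chi(w)}{\Gamma(\bar\nu-\eps+1)}
+(1-w)^{\beta_+-\eps}\chi(1-w)&&(0<w<1),
\end{align*}
and $q_\eps=f_\eps*\rho_\eps$. By the Beta integral,
$q_\eps(y)=y^{\alpha_0+\bar\nu+1}/\Gamma(\alpha_0+\bar\nu+2)$ on $[0,\frac14]$.
So $\Delta=q_\eps-q_0$ is supported in $[\frac14,7]$.

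The transform of $t_+^p\chi(t)$ is $O((1+|\omega|)^{-\operatorname{Re}p-1})$,
locally uniformly in $\operatorname{Re}p>-1$. To see this, cut the integral
smoothly at $t\asymp1/|\omega|$, bound the inner part directly, and integrate the
outer part repeatedly by parts. The real parts of $\eps$ cancel in the product
$\hat f_\eps\hat\rho_\eps$. Therefore
$|\hat q_\eps(\omega)|\le C(1+|\omega|)^{-\bar\nu-1}$ uniformly on the disc. Since
$\hat q_\eps(\omega)$ is holomorphic in $\eps$, the Schwarz lemma gives
\begin{equation}\label{eq:Delta}
|\hat\Delta(\omega)|\le C|\eps|\,(1+|\omega|)^{-\bar\nu-1}.
\end{equation}

\emph{Step 2: splitting the frequencies.} Take $h=n^{-1/(2k+1)}$ and
$\eps=\vartheta r_n$, with $\vartheta\in(0,1)$ to be fixed. Let $\Delta_h$ be the
real function with transform $\hat\Delta\,\mathbf 1\{|\omega|\le1/h\}$. By
\eqref{eq:Delta}, Fourier inversion and Plancherel's theorem,
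\begin{equation}\label{eq:three}
\|\Delta_h\|_\infty\le C\eps,\qquad
\|\Delta_h\|_{C^k}\le C\eps h^{\bar\nu-k}\le C,\qquad
\|\Delta-\Delta_h\|_2^2\le C\eps^2h^{2\bar\nu+1}=\frac{C\vartheta^2}n .
\end{equation}

\emph{Step 3: the two members.} Let $0\le\zeta\le1$ be smooth, equal to $1$ on
$[\frac14,7]$ and supported in $[\frac15,8]$. Let $\eta$ be a smooth probability
density supported in $[\frac1{20},\frac1{10}]$. Put
\begin{align*}
p_0(s,w)&=f_0(s)\rho_0(w)+\eta(w)\,\zeta(s+w),\\
p_1(s,w)&=f_\eps(s)\rho_\eps(w)+\eta(w)\,\zeta(s+w)\bigl(1-\Delta_h(s+w)\bigr).
\end{align*}
For large $n$ all summands are nonnegative, and the total masses are bounded above
and away from zero. Member $j$ is given by the image of the normalized $p_j$ under
$(s,w)\mapsto(s,s+w)$. For $s>3$ we replace $K(\cdot\mid s)$ by the conditional law
of $Y$ given $S>3$. This leaves the observed law $Q_j$ unchanged and makes $\ell$
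nondecreasing.

The second summand of $p_j$ vanishes for $s\le\frac1{10}$, and $\rho_\eps$ is
bounded away from zero on $\supp\eta$. By \eqref{eq:three},
$G=p_1/(s^{\alpha_0+\eps}\rho_\eps)$ is therefore bounded in $C^k[0,3]$ and bounded
away from zero, uniformly in $w$ and $n$. The same holds for $p_0$ with $\eps=0$.
Remark~\ref{rem:product} gives B1 and B2, with $\Phi=s+w$ and shapes $\alpha_0$
and $\alpha_1=\alpha_0+\eps$. We have $b=1$, $y_1=3$ and
$M(t)\ge c\,t^{\bar\nu-\alpha_j}$ for $t\le1$. So both members lie in
$\M(k,\bar\nu,\bar C)$, for some $\bar C$ independent of $n$.

\emph{Step 4: the distance between the observed laws.} Before normalization, the
observed densities are $m_0=q_0+\zeta$ and $m_1=m_0+\zeta(\Delta-\Delta_h)$. Here we
used $\zeta\Delta=\Delta$. Since $m_0\ge\zeta$,
\[
\int(\sqrt{m_1}-\sqrt{m_0})^2\le\int\zeta\,(\Delta-\Delta_h)^2\le C\vartheta^2/n .
\]
Normalizing the two square roots multiplies their $L^2$ distance by at most
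$2(\int m_0)^{-1/2}$. The squared Hellinger distance between $Q_0^{\otimes n}$ and
$Q_1^{\otimes n}$ is thus at most $C\vartheta^2$. Fix $\vartheta$ so that their
total variation distance is at most $\frac14$.

To impose a prescribed lower edge index $\beta$, replace $\rho_0$ and $\rho_\eps$
by $w^\beta$ on $(0,n^{-2})$. The verification in Step~3 is unaffected, and both
members now have lower edge index $\beta$. Each $Q_j$ moves by $O(n^{-2})$ in total
variation. So the product laws remain within $\frac12$ of each other.

In either case, the triangle inequality for $d$ gives, for every estimator,
\[
\E_0\,d(\alpha_n,\alpha_0)+\E_1\,d(\alpha_n,\alpha_1)\ \ge\
\eps\int\min(dQ_0^{\otimes n},dQ_1^{\otimes n})\ \ge\ \tfrac12\vartheta r_n .
\]
This proves the bound with $c_1=\vartheta/4$.\qed

\section{Axiom budget}

\begin{center}
\begin{tabular}{ll}
\hline
result & hypotheses beyond B1--B3\\
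\hline
Lemma~\ref{lem:phase} & none\\
Theorem~\ref{thm:id} & $\nu<k$, or analytic dependence on $s$\\
Theorem~\ref{thm:set}(i), (ii) & two power-law edges\\
Theorem~\ref{thm:rate} & bounded size and a lower bound on $M(h)$\\
Corollaries~\ref{cor:beta} and \ref{cor:full} & also a lower edge index, through \eqref{eq:qi}\\
\hline
never used & a known $\beta$, additivity, symmetry, a second reading\\
\hline
\end{tabular}
\end{center}

\end{document}
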